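\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\svdo}{\mathrm{SVDO}^+}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}

\title{SVD Orthogonalization Conditions Itself:\\ A Trajectory Analysis of Rotation Regression}
\author{Claude}
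\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Jacobian of SVD projection onto $\SO(3)$ has a six-dimensional null space and a condition number $\kappa=(s_1+s_2)/(s_2+s_3)$ that can be arbitrarily large~\citep{choy}. However, training itself changes the singular values $s_i$, and this pointwise formula does not say where they go. We determine where they go. For gradient descent on the raw matrix, we prove an exact interlacing law which gives $\kappa_t\le\max(\kappa_0,2)$ for all losses and all step sizes. The constant $2$ is optimal, and Gram-Schmidt obeys no such bound. Under nondegenerate gradient noise and a strict-saddle condition, SGD with any constant step size converges almost surely after division by $t^{1/4}$. We identify the limit, which is a multiple of a rotation exactly when the noise is isotropic. Finally, for a linear layer shared by many inputs, we show that small-step SGD with isotropic label noise selects among the exact fits by solving a convex program. There the bound $2$ can fail, and the average of $\kappa$ is controlled by the conditioning of the features.
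\end{abstract}

\section{Introduction}

A standard way to regress a rotation is to predict a matrix $M\in\R^{3\times3}$ and project it onto $\SO(3)$ by SVD~\citep{levinson}. The projection factors $M=RS$, returns the rotation $R$, and discards the symmetric \emph{stretch} $S$. In \textbf{SVD-Train} the loss is evaluated on $R$. In \textbf{SVD-Inference} it is evaluated on $M$, and the projection is used only at test time~\citep{levinson,gu}.

\citet{choy} argues for SVD-Inference from the spectrum of the projection's Jacobian. Its nonzero singular values are $2/(s_i+s_j)$, so a noisy or oversized update that shrinks $s_2+s_3$ would amplify later gradients. Its null space consists of the six directions that change $S$, so the gradient contains no term that moves $M$ toward orthogonality.

These observations concern a fixed $M$. A finite step does change $S$, at second order, and $S$ determines the next Jacobian. \emph{What does training do to the part of the matrix that the loss cannot see?} We answer this question in the model of \citet[Appendix~C]{choy}, where $M$ is the optimization variable, and then for a linear output layer.
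\begin{itemize}
\item We describe exactly which singular values one gradient step can reach (\Cref{thm:interlace}). The Jacobian norm never increases, and \textbf{$\kappa$ never exceeds $\max(\kappa_0,2)$}, whatever the losses and step sizes (\Cref{cor:two}).
\item We prove that noise determines all six discarded coordinates. For every constant step size $\eta$ and every start at which the projection is defined, $M_t/(\eta^2t)^{1/4}$ converges almost surely. The limiting stretch is the unique solution of an explicit equation (\Cref{thm:limit}). Isotropic noise makes $M_t$ asymptotically orthogonal up to scale (\Cref{cor:shape}).
\item With shared weights, we show that the limit minimizes the squared weight norm plus a weighted mean of squared Jacobian norms (\Cref{thm:shared}). Its average condition number can be large only if the features are ill-conditioned (\Cref{cor:features}).
\end{itemize}

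\section{Related Work}

\paragraph{Rotation representations.}
\citet{zhou} introduced the 6D Gram-Schmidt representation, and \citet{levinson} analyzed the 9D representation with SVD. \citet{bregier} showed that the preimage of a rotation under either map is convex, which we use in \Cref{sec:shared}. \citet{peretroukhin} regress a symmetric $4\times4$ matrix and observe empirically that its eigenvalue gaps carry uncertainty information without being supervised.

\paragraph{Orthogonalization during training.}
\citet{gu} and \citet{choy} study the gradient at a given raw output. \citet{chen} modify the backward pass and add a regularizer to control the length of that output. These works do not determine how the stretch evolves. For $\det M>0$, the fact that a tangent step cannot decrease a singular value follows from an inequality of \citet{fan}. Monotonicity alone gives no bound on $\kappa$, which is a ratio. Our bound combines the quaternion matrix of \citet{davenport} and \citet{horn} with Cauchy interlacing.

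\paragraph{Scale invariance and gradient noise.}
For smooth scale-invariant losses, norm growth lowers the effective step size, and SGD finds approximate stationary points without tuning~\citep{wu,arora}. Those results do not identify a limit, and their smoothness assumption fails for the SVD layer. \citet{blanc} and \citet{li}, the latter building on \citet{katzenberger}, showed that noise drives SGD along a manifold of minimizers. Our drift field is a case of the formula of \citet{li}, whose theorem takes $\eta\to0$ on a finite rescaled time interval. We fix $\eta$, let $t\to\infty$, and prove convergence to a unique stretch. In \Cref{thm:limit} we assume no relation between the Hessian and the noise covariance. Recently, \citet{arditi} predicted and observed that isotropic noise selects orthogonal factors in deep linear networks, without proving convergence.

\section{Preliminaries}

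We write $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ for the Euclidean or Frobenius norm and inner product, $\norm{\cdot}_2$ for the spectral norm, $\sym X=(X+X^\top)/2$, and $[w]_\times$ for the cross-product matrix of $w\in\R^3$.

\subsection{The 9D Representation With SVD}

Every $M\in\R^{3\times3}$ has a \emph{signed} SVD $M=U\diag(s_1,s_2,s_3)V^\top$ with $U,V\in\SO(3)$ and $s_1\ge s_2\ge|s_3|$. Call $M$ \emph{regular} if $\delta=s_2+s_3>0$. This excludes a set of measure zero. For regular $M$ the nearest rotation is $R=\svdo(M)=UV^\top$, and $S=R^\top M$ has eigenvalues $s_i$.

For a symmetric matrix $S$ put
\begin{equation}
G_S=(\tr S)\Id-S,\qquad B_S=\tfrac12(\tr S)\Id-S .
\end{equation}
The maps $S\mapsto G_S$ and $S\mapsto B_S$ are self-adjoint and inverse to each other, and $G_S=B_S+(\tr B_S)\Id$. The eigenvalues of $G_S$ are the sums $s_j+s_k$. Hence the regular matrices that project to $R$ are exactly the matrices $RS$ with $G_S\succ0$. The eigenvalues of $B_S$ are
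\begin{equation}
b_i=\tfrac12(s_j+s_k-s_i),\qquad \{i,j,k\}=\{1,2,3\}.
\end{equation}
They satisfy $b_1\le b_2\le b_3$ and $s_i=b_j+b_k$, and they measure the slack in the triangle inequalities for $s_1,s_2,s_3$.

If $R(q)$ is the rotation of a unit quaternion $q$, then $\ip{M}{R(q)}=q^\top\mathcal A(M)q$, where~\citep{davenport,horn}
\begin{equation}\label{eq:dav}
\mathcal A(M)=\begin{pmatrix}\tr M&z^\top\\ z&M+M^\top-(\tr M)\Id\end{pmatrix},\qquad [z]_\times=M-M^\top .
\end{equation}
Multiplication by a unit quaternion is orthogonal, so multiplying $M$ by rotations on either side preserves the spectrum of $\mathcal A(M)$. Taking $M$ diagonal shows that this spectrum is
\begin{equation}\label{eq:spec}
2(b_1+b_2+b_3)\ \ge\ -2b_1\ \ge\ -2b_2\ \ge\ -2b_3 .
\end{equation}
The top gap is $2\delta$, so $\svdo$ is smooth on the regular matrices.

\subsection{The SVD Backward Pass}

Write $\dd R=R[\omega]_\times$. Differentiating the condition that $R^\top M$ is symmetric gives
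\begin{equation}\label{eq:jac}
R^\top \dd M-\dd M^\top R=[\omega]_\times S+S[\omega]_\times=[G_S\,\omega]_\times .
\end{equation}
The Jacobian $J(M)$ therefore has nonzero singular values $2/(s_i+s_j)$, so that
\begin{equation}
\norm{J}_2=\frac2\delta,\qquad \norm{J}^2=4\tr G_S^{-2},\qquad \kappa=\frac{s_1+s_2}{s_2+s_3}.
\end{equation}
For $\det M>0$ this is Theorem~1 of \citet{choy}. For $\det M<0$, \eqref{eq:jac} requires the signed $s_3$, in agreement with \citet{levinson} and contrary to Corollary~1 of \citet{choy}.

For a loss $\ell$ on $\SO(3)$, define $\xi\in\R^3$ by $\ell(Re^{[\omega]_\times})=\ell(R)+\xi^\top\omega+o(\norm\omega)$. By \eqref{eq:jac},
\begin{equation}\label{eq:grad}
\nabla_M\,\ell(\svdo(M))=R\,[G_S^{-1}\xi]_\times .
\end{equation}
Thus every gradient step has the form $M\mapsto M+R[w]_\times$.

\section{SVD Gradient Steps: A Universal Bound on Conditioning}

\subsection{Interlacing and the Constant Two}

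\begin{theorem}[Interlacing law]\label{thm:interlace}
Let $M$ be regular, $R=\svdo(M)$, and $M'=M+R[w]_\times$ with $w\in\R^3$. Then the slacks $b_i$ of $M$ and $b_i'$ of $M'$ satisfy
\begin{equation}\label{eq:interlace}
b_1\le b_1'\le b_2\le b_2'\le b_3\le b_3' .
\end{equation}
In particular, $s_i'\ge s_i$ for each $i$, and $M'$ is regular. Conversely, every triple $(b_i')$ satisfying \eqref{eq:interlace} is attained by some $w$.
\end{theorem}

\begin{proof}
With $y=V^\top w$ we have $U^\top M'V=\diag(s_1,s_2,s_3)+[y]_\times$. By \eqref{eq:dav},
\[
\mathcal A(U^\top M'V)=2\begin{pmatrix}b_1+b_2+b_3&y^\top\\ y&-\diag(b_1,b_2,b_3)\end{pmatrix}.
\]
By Cauchy's theorem, the eigenvalues of the lower $3\times3$ block interlace those of the whole matrix. Using \eqref{eq:spec} for $M'$, this reads
\[
b_1'+b_2'+b_3'\ge-b_1\ge-b_1'\ge-b_2\ge-b_2'\ge-b_3\ge-b_3' ,
\]
which proves \eqref{eq:interlace}. Conversely, \eqref{eq:interlace} implies this chain. Every list that interlaces a given diagonal matrix in this way is the spectrum of a real symmetric bordering of it~\citep[Section~4.3]{hj}. Our list has sum zero, which forces the corner entry to be $b_1+b_2+b_3$. The border is then the required $y$.
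\end{proof}

\begin{corollary}[Self-conditioning]\label{cor:two}
Let $M_0$ be regular and $M_{t+1}=\alpha_tM_t+\svdo(M_t)[w_t]_\times$, with arbitrary $\alpha_t>0$ and $w_t\in\R^3$. Then every $M_t$ is regular and
\begin{equation}\label{eq:two}
\kappa_{t+1}\le\max(\kappa_t,2).
\end{equation}
The constant $2$ cannot be lowered. If all $\alpha_t=1$, then $\norm{J(M_t)}_2$ is nonincreasing and, whenever $\norm{M_t}>\norm{M_0}$,
\begin{equation}\label{eq:heal}
\kappa_t\le2+\frac{2\norm{M_0}}{\norm{M_t}-\norm{M_0}} .
\end{equation}
\end{corollary}

\begin{proof}
Scaling changes neither $\kappa$ nor $\svdo$, so take $\alpha_t=1$. We have
\[
\delta=2b_1+b_2+b_3,\qquad (2-\kappa)\,\delta=3b_1+b_2 .
\]
Both quantities are nondecreasing by \Cref{thm:interlace}. This gives \eqref{eq:two} and the monotonicity of $\norm J_2$. Since $s_i=b_j+b_k$,
\[
\norm{M_t}-\norm{M_0}\le\sqrt2\sum_i\bigl(b_i(M_t)-b_i(M_0)\bigr)\le\sqrt2\,\delta_t .
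\]
Combining this with $(\kappa_t-2)\delta_t\le\kappa_0\delta_0\le\sqrt2\norm{M_0}$ proves \eqref{eq:heal}. Finally, $\Id+[w]_\times$ has singular values $(\rho,\rho,1)$ with $\rho^2=1+\norm w^2$, and $\kappa=2\rho/(\rho+1)\to2$ as $\norm w\to\infty$.
\end{proof}

\begin{remark}[Large gradients repair the gap]
The corollary covers changing targets, any step size schedule, norm clipping, and weight decay with a positive shrinkage factor. Each gradient is orthogonal to the current matrix, so a very large one makes $\norm{M_t}$ large. By \eqref{eq:heal}, it leaves $\kappa$ at most slightly above $2$, however ill-conditioned $M_0$ was.
\end{remark}

\subsection{Gram-Schmidt Has No Such Bound}

\begin{proposition}[Finite-time blow-up]
Apply gradient flow to the 6D Gram-Schmidt parameters $(\mathbf t_1,\mathbf t_2)$, starting from $(e_1,e_2)$. Let the loss be $\norm{R-R^*}^2$, where $R^*$ is the rotation about $e_3$ by an angle $\alpha\in(\pi/2,\pi)$. Then the Jacobian condition number diverges in finite time.
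\end{proposition}

\begin{proof}
By reflection symmetry, both vectors stay in the plane $e_3^\perp$. While they are positively oriented, the output is the rotation by the polar angle $\phi$ of $\mathbf t_1$, and the loss is $4-4\cos(\phi-\alpha)$. Hence $\mathbf t_2=e_2$, $\norm{\mathbf t_1}=1$ and $\dot\phi=4\sin(\alpha-\phi)$. So $\phi$ reaches $\pi/2$ in finite time. The Jacobian splits into in-plane and out-of-plane blocks. The first has nonzero singular value $\sqrt2$. Moving $\mathbf t_2$ along $e_3$ shows that the second has norm at least $\sqrt2/\cos\phi$.
\end{proof}

\section{SVD-Train Under Noise: The Limit of the Stretch}

Let $\zeta_0,\zeta_1,\dots$ be i.i.d.\ samples, and run SGD with a constant step size:
\begin{equation}\label{eq:sgd}
M_{t+1}=M_t-\eta\,\nabla_M\,\ell(\svdo(M_t);\zeta_t).
\end{equation}
At a critical point $R$ of $\mathcal L=\E\,\ell(\cdot\,;\zeta)$, let $H$ be the Hessian of $\omega\mapsto\mathcal L(Re^{[\omega]_\times})$ at $0$, and let $C=\E\,\xi\xi^\top$ be the gradient covariance.

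\begin{definition}[Nondegenerate loss]
The random loss $\ell$ is \emph{nondegenerate} if its derivatives of each order in $R$ are bounded uniformly in $\zeta$ and, at every critical point of $\mathcal L$, we have $C\succ0$ and $H$ either is positive definite or has a negative eigenvalue.
\end{definition}

\begin{remark}[Frobenius loss]
Let $\ell=\norm{R-Y}^2$, where the label $Y$ has a density on $\SO(3)$ and $\E Y$ is regular. Then $[\xi]_\times=-2(R^\top Y-Y^\top R)$, so $C\succ0$. Also $\mathcal L=6-2q^\top\mathcal A(\E Y)q$, and the top eigenvalue of $\mathcal A(\E Y)$ is simple. Hence $\ell$ is nondegenerate, and $\svdo(\E Y)$ is the only local minimizer.
\end{remark}

For positive definite $H$, $C$ and $G$, set $\tilde H=G^{-1}HG^{-1}$ and $\tilde C=G^{-1}CG^{-1}$, and define
\begin{equation}\label{eq:X}
X(G)=\sym(\tilde H\,\Sigma\,G^{-1}),\qquad\text{where}\quad \tilde H\Sigma+\Sigma\tilde H=\tilde C .
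\end{equation}

\begin{theorem}[Limit of SVD-Train]\label{thm:limit}
\leavevmode
\begin{enumerate}
\item For all $H,C\succ0$, the equation
\begin{equation}\label{eq:fixed}
B_S=8X(G_S)
\end{equation}
has exactly one symmetric solution $S(H,C)$ with $G_S\succ0$. It satisfies $B_S\succ0$, and hence $\kappa<2$.
\item Let $\ell$ be nondegenerate, $M_0$ regular and $\eta>0$. Almost surely, $\svdo(M_t)$ converges to a local minimizer $R^*$ of $\mathcal L$, and
\begin{equation}
\frac{M_t}{(\eta^2t)^{1/4}}\longrightarrow R^*\,S(H,C),
\end{equation}
where $H$ and $C$ are evaluated at $R^*$.
\end{enumerate}
\end{theorem}

The proof is in \Cref{app:limit} and uses interlacing twice. First, \Cref{cor:two} keeps $M_t/\norm{M_t}$ away from the singularities of the layer. Second, because the slacks never decrease, the normalized stretch approaches the cone $B_S\succeq0$. On that cone the eigenvalues of $G_S$ are within a factor of two, and this is enough to make the averaged dynamics a contraction for every $H$ and $C$ (\Cref{lem:contract}).

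\begin{corollary}[The stretch records the noise]\label{cor:shape}
The matrix $S(H,C)$ is a multiple of $\Id$ if and only if $C=c\Id$, and then $M_t/(c\eta^2t)^{1/4}\to R^*$. If $H$ and $C=\diag(c_1,c_2,c_3)$ are diagonal in a common orthonormal basis, then so is $S(H,C)$. Its entries $s_i$, in that basis, do not depend on $H$ and satisfy
\begin{equation}\label{eq:diag}
c_i=(s_j+s_k-s_i)\Bigl(\frac{s_j+s_k}{2}\Bigr)^{3}.
\end{equation}
\end{corollary}

\begin{proof}
For $S=s\Id$ we have $X=C/(16s^3)$, so \eqref{eq:fixed} reads $C=s^4\Id$. In the diagonal case, \eqref{eq:fixed} is invariant under conjugation by diagonal sign matrices, so its unique solution is diagonal. Then $\tilde H\Sigma=\tilde C/2$, and \eqref{eq:fixed} becomes $B_S=4CG_S^{-3}$.
\end{proof}

\section{Shared Weights: A Convex Program}\label{sec:shared}

Consider a linear output layer on fixed features $\mathbf x_1,\dots,\mathbf x_N\in\R^d$. Its weights are $W=(W^{(1)},\dots,W^{(d)})\in(\R^{3\times3})^d$ and its outputs are $M_n(W)=\sum_kx_{nk}W^{(k)}$. Given targets $R_n^*$, assume that the set of exact fits
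\[
\cC=\{W:\ M_n(W)\text{ is regular and }\svdo(M_n(W))=R_n^*\text{ for all }n\}
\]
is nonempty. Each SGD step draws $n$ uniformly and uses the loss $\norm{\svdo(M_n(W))-R_n^*\Xi}^2$. Here $\Xi$ is a fresh random rotation with angle $\vartheta$ and a conjugation-invariant law. We assume $\E\tr\Xi>0$ and $c:=\frac{16}{3}\E\sin^2\vartheta>0$.

\begin{theorem}[Implicit bias of SVD-Train]\label{thm:shared}
The program
\begin{equation}\label{eq:program}
\min_{W\in\cC}\ \norm W^2+c\,\Psi(W),\qquad \Psi(W)=\frac1N\sum_{n=1}^N\norm{\mathbf x_n}^2\,\norm{J(M_n(W))}^2,
\end{equation}
is strictly convex and has a unique minimizer $W^*$. Suppose that gradient flow on the expected loss, started at $W_0$, converges to a point of $\cC$. Then for every $\epsilon>0$ and every sufficiently small constant step size $\eta$, SGD started at $W_0$ satisfies
\[
\Pr\Bigl[\lim_{t\to\infty}W_t/(\eta^2t)^{1/4}=W^*\Bigr]\ge1-\epsilon .
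\]
\end{theorem}

\begin{proof}
Let $\cV$ be the subspace on which every $S_n=R_n^{*\top}M_n(W)$ is symmetric. Then $\cC=\{W\in\cV:G_{S_n}\succ0\text{ for all }n\}$ is a convex cone, open in $\cV$. The function $\tr G^{-2}$ is convex on positive definite matrices and diverges at their boundary. This proves the first claim.

For the second we check the hypotheses of \Cref{lem:drift}(b), whose notation we use. At $R_n^*$, the loss of example $n$ has $\E\xi=0$, $C=c\Id$ and $H=h\Id$, with $h=\frac43\E\tr\Xi$. For $W\in\cC$, let $\mathcal J_n$ be the map $\dd W\mapsto\omega$ given by \eqref{eq:jac} for the $n$th output. The Hessian and the gradient covariance in $W$ are
\[
\Lambda=\frac hN\sum_n\mathcal J_n^\top\mathcal J_n,\qquad \Gamma=\frac cN\sum_n\mathcal J_n^\top\mathcal J_n .
\]
Both have kernel $\cV$, and $\tr\Gamma=c\Psi/2$ by \eqref{eq:grad}. So in \eqref{eq:mu} we have $\Sigma=\frac c{2h}\Id$ and $\mu=-\frac14\nabla\tr\Gamma=-\frac c8\nabla\Psi$, with gradients taken in $\cV$. The equation $\mu(W)=W/4$ is thus the optimality condition of \eqref{eq:program}.

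Since $\Psi$ is homogeneous of degree $-2$, the product $\norm W^2\Psi(W)$ is scale-invariant. It has compact sublevel sets on the unit sphere. Let $E$ be this product minus its minimum. From $\nabla E=2\Psi W+\norm W^2\nabla\Psi$ and $\ip{\nabla E}W=0$ we get
\[
\ip{\nabla E}{\mu}=-\frac{c\,\norm{\nabla E}^2}{8\norm W^2}.
\]
Moreover, $\nabla E(W)=0$ exactly when a positive multiple of $W$ satisfies the optimality condition, that is, on the ray through $W^*$. \Cref{lem:drift}(b) now applies.
\end{proof}

\begin{corollary}[Ill-conditioning comes from the features]\label{cor:features}
Let the features be linearly independent unit vectors whose Gram matrix has condition number $\kappa_{\mathrm{feat}}$, and write $\kappa^{(n)}=\kappa(M_n(W^*))$.
\begin{enumerate}
\item For all targets, $\frac1N\sum_n\kappa^{(n)}\le3\sqrt{\kappa_{\mathrm{feat}}/2}$.
\item For $N=2$, $\ip{\mathbf x_1}{\mathbf x_2}\ge0$, and targets $\Id$ and $\diag(1,-1,-1)$, both $\kappa^{(n)}$ equal the root $\kappa\ge1$ of
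\[
(2\kappa-1)(\kappa^3+1)=2\kappa_{\mathrm{feat}} .
\]
Thus $\kappa\sim\kappa_{\mathrm{feat}}^{1/4}$ as $\kappa_{\mathrm{feat}}\to\infty$, and $\kappa>2$ exactly when $\kappa_{\mathrm{feat}}>27/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
\textbf{Part 1.} Let $\lambda_{\min},\lambda_{\max}$ be the extreme Gram eigenvalues. The minimum-norm solution of $M_n=R_n^*$ has $\norm W^2\le3N/\lambda_{\min}$ and $\Psi=3$. Since $W^*$ minimizes $\norm W^2\Psi$, we get $\norm{W^*}^2\Psi(W^*)\le9N/\lambda_{\min}$. Now combine $\kappa(M)\le\norm M\norm{J(M)}/\sqrt2$ and $\sum_n\norm{M_n}^2\le\lambda_{\max}\norm{W^*}^2$ with Cauchy-Schwarz.

\textbf{Part 2.} Let $\rho=\ip{\mathbf x_1}{\mathbf x_2}$, so $\kappa_{\mathrm{feat}}=(1+\rho)/(1-\rho)$. The least value of $\norm W^2$ for given outputs is
\[
\frac{\norm{M_1+M_2}^2}{2(1+\rho)}+\frac{\norm{M_1-M_2}^2}{2(1-\rho)}.
\]
The program is invariant under exchanging $S_1$ and $S_2$, and under conjugating both by a rotation about $e_1$. By uniqueness, $S_1=S_2=\diag(p,q,q)$, and the objective is
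\[
\frac{2p^2}{1+\rho}+\frac{4q^2}{1-\rho}+\frac c{q^2}+\frac{8c}{(p+q)^2}.
\]
With $k=(p+q)/(2q)$, stationarity gives $2(2k-1)q^4=c(1+\rho)k^{-3}$ and $4q^4=c(1-\rho)(1+k^{-3})$. Dividing yields $(2k-1)(k^3+1)=2\kappa_{\mathrm{feat}}$. Hence $k\ge1$ and $\kappa=k$.
\end{proof}

\section{Discussion}

\paragraph{Does SVD-Train move the matrix toward orthogonality?}
To first order it does not, as \citet{choy} observes. Under isotropic noise the second-order terms accumulate and make the matrix orthogonal up to scale. The scale grows like $t^{1/4}$, which lowers the effective step size like $t^{-1/2}$. This is why \Cref{thm:limit} needs no restriction on $\eta$.

\paragraph{Are the singular values a confidence score?}
If $\mathcal A(M)$ is read as a Bingham parameter, as in \citet{peretroukhin}, a large $s_j+s_k$ means high confidence about axis $i$. Equation \eqref{eq:diag} says $4c_i=b_i(b_i+\tr B_S)^3$, so the \emph{noisiest} axis receives the largest $s_j+s_k$. As a description of label noise, the Bingham reading therefore ranks the axes in reverse. This does not bear on its use for detecting unfamiliar inputs.

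\paragraph{Why dimension three?}
The constant $2$ has no analogue on $\SO(4)$. A tangent step from $\Id_4$ within one coordinate plane gives singular values $(\rho,\rho,1,1)$, and the ratio of the largest to the smallest pair sum is $\rho$, which is unbounded.

\paragraph{Limitations.}
Our results do not cover momentum, Adam, or learned features, and we report no experiments. They therefore do not decide between SVD-Train and SVD-Inference for deep networks. \Cref{thm:limit,thm:shared} are asymptotic and give no rate. \Cref{thm:shared} also needs isotropic noise, a small step size, and a start in the basin of the exact fits.

\section{Conclusion}

Gradient steps through an SVD layer change the discarded stretch in a constrained way. For a free matrix its triangle slacks interlace and grow, so training cannot raise the condition number above $\max(\kappa_0,2)$. Under noise the stretch converges, after rescaling, to a matrix determined by the Hessian and the gradient covariance. For a shared linear layer the limit solves a convex program, in which correlated features can reintroduce ill-conditioning.

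\appendix

\section{Constant-Step SGD on Scale-Invariant Losses}

Let $f_\zeta$ be smooth scale-invariant functions on an open cone in $\R^p\setminus\{0\}$, with derivatives of each order bounded on compact sets uniformly in $\zeta$. Consider $W_{t+1}=W_t-\eta\nabla f_{\zeta_t}(W_t)$ with i.i.d.\ $\zeta_t$, stopped if it leaves the cone. Put
\[
f=\E f_\zeta,\qquad \Gamma=\E\,\nabla f_\zeta\nabla f_\zeta^\top,\qquad m_t=\frac{W_t}{\norm{W_t}},\qquad \gamma_t=\frac{\eta}{\norm{W_t}^2}.
\]

\subsection{A Second-Order Expansion With Summable Error}

Let $\cK$ be a compact set of unit vectors on which $\tr\Gamma>0$, and let $T$ be the first time that $m_t\notin\cK$. Call $\varphi$ \emph{admissible} if it is smooth and scale-invariant near $\cK$, and $\ip{\nabla\varphi}{\nabla f_\zeta}=O(\norm{\nabla f})$ on $\cK$, uniformly in $\zeta$. The function $f$ itself is admissible. With derivatives evaluated at $m_t$, define $e_t(\varphi)$ by
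\begin{equation}\label{eq:ito}
\varphi(m_{t+1})-\varphi(m_t)=-\gamma_t\ip{\nabla\varphi}{\nabla f}+\tfrac12\gamma_t^2\tr(\nabla^2\varphi\,\Gamma)+e_t(\varphi).
\end{equation}

\begin{lemma}[Summable error]\label{lem:ito}
Let $\varphi$ be admissible.
\begin{enumerate}
\item[(a)] As $\gamma_0\to0$, $\sup_{t\le T}|\sum_{k<t}e_k(\varphi)|\to0$ in probability, uniformly in $m_0\in\cK$.
\item[(b)] Almost surely on the event that $m_t\in\cK$ for all large $t$, we have $\gamma_t\to0$ and $\sum\gamma_t^2=\infty$, and the tail of $\sum e_t(\varphi)$ converges. If also $m_t\to m_\infty$, then $\norm{W_t}^4/t\to2\eta^2\tr\Gamma(m_\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n_t=\norm{\nabla f_{\zeta_t}(m_t)}$. As in \citet{arora}, scale invariance gives $W_{t+1}=\norm{W_t}(m_t-\gamma_t\nabla f_{\zeta_t}(m_t))$ with $\nabla f_{\zeta_t}(m_t)\perp m_t$. Therefore
\begin{equation}\label{eq:gamma}
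\gamma_t-\gamma_{t+1}=\frac{\gamma_t^3n_t^2}{1+\gamma_t^2n_t^2},\qquad \gamma_{t+1}^{-2}-\gamma_t^{-2}=2n_t^2+\gamma_t^2n_t^4 .
\end{equation}
For $t<T$, the variable $n_t^2$ is bounded and its conditional mean $\tr\Gamma(m_t)$ is bounded below. Summing the first identity gives $\E\sum_{t<T}\gamma_t^3=O(\gamma_0+\gamma_0^3)$, so $\gamma_t\to0$ on $\{T=\infty\}$. The second identity then gives $\gamma_t^{-2}=O(t)$, hence $\sum\gamma_t^2=\infty$. With the strong law for bounded martingale differences, it also gives the limit of $\norm{W_t}^4/t$.

Now let $\gamma_0$ be small enough for Taylor's formula to apply to every step from $\cK$. Then
\[
\gamma_t\norm{\nabla f(m_t)}^2\le\E[f(m_t)-f(m_{t+1})\mid W_t]+O(\gamma_t^2).
\]
Multiply by $\gamma_t$ and sum over $t<T$. Since $\gamma_t$ is nonincreasing and $f$ is bounded near $\cK$, summation by parts gives $\E\sum_{t<T}\gamma_t^2\norm{\nabla f(m_t)}^2=O(\gamma_0)$.

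By Taylor's formula and admissibility, $e_t(\varphi)$ is a martingale difference of size $O(\gamma_t\norm{\nabla f}+\gamma_t^2)$ plus a remainder $O(\gamma_t^3)$. Up to time $T$, the total variance of the martingale and the expected absolute sum of the remainders are both $O(\gamma_0)$. Doob's inequality proves (a), and martingale convergence shows that $\sum_{t<T}e_t(\varphi)$ converges. Restarting at each deterministic time proves (b).
\end{proof}

We will use the following elementary fact. Suppose $u_t$ is bounded, $u_{t+1}-u_t\to0$, $\sum e_t$ converges, $\beta_t\ge0$ and $\sum\beta_t=\infty$. Then
\begin{equation}\label{eq:fact}
\bigl(u_{t+1}\le u_t-\beta_t+e_t\ \text{ for all large $t$ with }u_t\ge\theta\bigr)\quad\Longrightarrow\quad\limsup u_t\le\theta .
\end{equation}
Indeed, each late excursion above $\theta$ ends, and its height is at most one increment plus a sum of consecutive $e_t$.

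\subsection{Drift Along a Cone of Minimizers}

Let $\cC$ be a relatively open cone in a subspace $\cV$. Assume that each $f_\zeta$ is constant on $\cC$ and that, at every $v\in\cC$, we have $\nabla f=0$, $\tr\Gamma>0$, and the Hessian $\Lambda(v)$ of $f$ is positive definite on $\cV^\perp$. Both $\Lambda(v)$ and $\Gamma(v)$ vanish on $\cV$, so we regard them as operators on $\cV^\perp$. Following \citet{li}, define the drift $\mu(v)\in\cV$ by
\begin{equation}\label{eq:mu}
\ip{\mu(v)}{\Delta}=-\tfrac12\tr\bigl(\dd\Lambda[\Delta]\,\Sigma\bigr)\quad(\Delta\in\cV),\qquad \Lambda\Sigma+\Sigma\Lambda=\Gamma .
\end{equation}
Since $\dd\Lambda[v]=-2\Lambda$, we have $\ip{\mu(v)}v=\frac12\tr\Gamma(v)$.

\begin{lemma}[Selection]\label{lem:drift}
Let $v^*\in\cC$ satisfy $\mu(v^*)=v^*/4$. Let $E\ge0$ be smooth and scale-invariant on $\cC$, vanishing exactly on the ray through $v^*$.
\begin{enumerate}
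\item[(a)] Let $\cK_0\subset\cC$ be a compact set of unit vectors on which $\ip{\nabla E}\mu<0$ off this ray. Almost surely on the event $\mathrm{dist}(m_t,\cK_0)\to0$, we have $W_t/(\eta^2t)^{1/4}\to v^*$.
\item[(b)] Suppose that $\ip{\nabla E}\mu<0$ everywhere off the ray, and that $E$ has compact sublevel sets on the unit sphere. If gradient flow on $f$ from $W_0$ converges to a point of $\cC$, then the probability that $W_t/(\eta^2t)^{1/4}\to v^*$ tends to $1$ as $\eta\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{A corrected Lyapunov function.} We use a perturbed test function~\citep{ky}. Write points as $v+z$ with $v\in\cV$ and $z\in\cV^\perp$. All estimates are for $v$ in a compact subset of $\cC$ and small $z$. We have $f=f^*+\frac12z^\top\Lambda(v)z+O(\norm z^3)$ with $f^*$ constant. So, for some $a>0$,
\[
\norm{\nabla f}\ge a\norm z,\qquad a\norm z^2\le f-f^*=O(\norm z^2).
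\]
Let $Q(v)$ solve $\Lambda Q+Q\Lambda=-\frac12\dd\Lambda[\nabla E]$, and set $\hat E(v+z)=E(v)+z^\top Q(v)z$. This function is scale-invariant. It is admissible, because $\nabla_z\hat E$ and $\nabla_vf_\zeta$ are both $O(\norm z)$. By the choice of $Q$,
\begin{align*}
\ip{\nabla\hat E}{\nabla f}&=\tfrac12z^\top\dd\Lambda[\nabla E]z+2z^\top Q\Lambda z+O(\norm z^3)=O(\norm z^3),\\
\tfrac12\tr(\nabla^2\hat E\,\Gamma)&=\tr\bigl((\Lambda Q+Q\Lambda)\Sigma\bigr)+O(\norm z)=\ip{\nabla E}\mu(v)+O(\norm z).
\end{align*}
Put $u=\hat E+\varepsilon(f-f^*)$ and $m_t=v_t+z_t$. If $\varepsilon$ is small and $\norm{z_t}\le\varepsilon^2$, then $\varepsilon\norm{\nabla f}^2$ dominates the $O(\norm z^3)$ term. So \eqref{eq:ito} gives
\begin{align}
u(m_{t+1})-u(m_t)&\le\gamma_t^2\bigl(\ip{\nabla E}\mu(v_t)+O(\varepsilon)\bigr)+e_t(u),\label{eq:du}\\
f(m_{t+1})-f(m_t)&\le-a'\gamma_t(f(m_t)-f^*)+O(\gamma_t^2)+e_t(f),\label{eq:df}
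\end{align}
with $a'>0$ and all constants independent of $\varepsilon$.

\textbf{Part (a).} Apply \Cref{lem:ito} on a small compact neighborhood of $\cK_0$ in the sphere. Fix $\theta>0$. Since $u(m_t)-E(v_t)\to0$, compactness gives $a_\theta>0$, independent of $\varepsilon$, such that $\ip{\nabla E}\mu(v_t)\le-2a_\theta$ for all large $t$ with $u(m_t)\ge\theta$. Choose $\varepsilon$ so that the $O(\varepsilon)$ term is at most $a_\theta$. Then \eqref{eq:fact} with $\beta_t=a_\theta\gamma_t^2$ gives $\limsup E(v_t)\le\theta$. Hence $m_t\to m_\infty=v^*/\norm{v^*}$. Finally,
\[
2\tr\Gamma(m_\infty)=2\norm{v^*}^2\tr\Gamma(v^*)=4\norm{v^*}^2\ip{\mu(v^*)}{v^*}=\norm{v^*}^4,
\]
so \Cref{lem:ito}(b) gives the stated scale.

\textbf{Part (b).} Let $\bar v$ be the limit of the flow. Set $\theta=E(\bar v)+1$, $\alpha=a\varepsilon^4/4$, and
\[
\cK=\{v+z:\ \norm{v+z}=1,\ v\in\cC,\ E(v)\le\theta+1,\ \norm z\le\varepsilon^2\}.
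\]
Fix $\varepsilon$ so small that on $\cK$ we have $|u-E(v)|\le\frac14$, and the drift in \eqref{eq:du} is negative wherever $u\ge\theta$. For small $\gamma_0$, the drift in \eqref{eq:df} is negative wherever $f-f^*\ge\alpha$.

Suppose first that $m_0\in\cK$ has $u<\theta$ and $f-f^*<\alpha$. Steps have size $O(\gamma_0)$. So \Cref{lem:ito}(a) shows that, with probability tending to $1$, we have $u\le\theta+\frac14$ and $f-f^*\le2\alpha$ at all times $t<T$. Then $E(v_t)\le\theta+\frac12$ and $\norm{z_t}\le\varepsilon^2/\sqrt2$. One small step cannot leave $\cK$ from such a point, so $T=\infty$. Now \eqref{eq:df} and \eqref{eq:fact} give $z_t\to0$, and part (a) applies.

For the given $W_0$, the normalized flow enters the interior of this set of starting points at a finite time $\tau$. By the inequalities of Gronwall and Doob, $W_{\lfloor\tau/\eta\rfloor}$ converges in probability to the flow at time $\tau$ as $\eta\to0$. Restart there, noting that $\gamma_t\le\eta/\norm{W_0}^2$.
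\end{proof}

\section{Proof of \Cref{thm:limit}}\label{app:limit}

Take $f_\zeta(M)=\ell(\svdo(M);\zeta)$ on the regular matrices.

\subsection{The Drift of the Stretch}

Left multiplication by a rotation commutes with $\svdo$ and is an isometry, so near a given minimizer we may assume $R^*=\Id$. Let $\cV$ be the symmetric matrices and $\cC=\{S:G_S\succ0\}$. Identify $\R^3$ isometrically with $\cV^\perp$ by $y\mapsto[y]_\times/\sqrt2$. Equations \eqref{eq:jac} and \eqref{eq:grad} give $\Lambda=2\tilde H$ and $\Gamma=2\tilde C$, so the matrices $\Sigma$ in \eqref{eq:X} and \eqref{eq:mu} agree.

Write $P=G_S^{-1}$, and $D=G_\Delta$ for a symmetric direction $\Delta$. Then $\dd\tilde H=-PD\tilde H-\tilde HDP$, and \eqref{eq:mu} becomes
\begin{equation}\label{eq:muX}
\ip{\mu(S)}\Delta=2\ip{X}{D},\qquad\text{so}\qquad \mu(S)=2G_X,\quad \ip{\mu(S)}S=\tr\tilde C,
\end{equation}
where $X=X(G_S)$. Thus \eqref{eq:fixed} is equivalent to $\mu(S)=S/4$. For Part~1 of the theorem we take \eqref{eq:muX} as the definition of $\mu$ for arbitrary $H,C\succ0$. The field $\mu$ is homogeneous of degree $-3$.

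\begin{lemma}[Contraction]\label{lem:contract}
Let $S\ne0$ satisfy $B_S\succeq0$, and let $\Delta\neq0$ be symmetric with $\ip\Delta S=0$. Then
\begin{equation}\label{eq:contract}
\ip{\dd\mu[\Delta]}\Delta<\ip{\mu(S)}S\,\frac{\norm\Delta^2}{\norm S^2}.
\end{equation}
\end{lemma}

\begin{proof}
By homogeneity take $\tr B_S=1$. Then $G_S=\Id+B_S$, so the eigenvalues $p_i$ of $P$ lie in $[\frac12,1]$. Let $r=\norm D$, and let $x$ be the norm of the off-diagonal part of $D$ in an eigenbasis of $S$.

\textbf{Step 1: The right side.} We have $\norm S^2=1+\norm{B_S}^2\le2$. Since $\sum_ib_iD_{ii}=\ip\Delta S=0$, the three entries $D_{ii}$ are neither all positive nor all negative. Hence $(\tr D)^2\le2(r^2-x^2)$. As $\Delta=B_D$,
\[
\norm\Delta^2=r^2-\tfrac14(\tr D)^2\ge\tfrac12(x^2+r^2).
\]
The right side of \eqref{eq:contract} is therefore at least $\frac14(x^2+r^2)\tr\tilde C$.

\textbf{Step 2: The derivative.} Write $\Phi=PD=F+A$ with $F$ symmetric and $A$ antisymmetric. In the eigenbasis of $S$ we have $A_{ij}=\frac12(p_i-p_j)D_{ij}$, so
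\begin{equation}\label{eq:FA}
\norm F\le r,\qquad\norm A\le x/4 .
\end{equation}
Now work in an eigenbasis of $\tilde H$, with eigenvalues $h_i>0$. Let the superscript $\tau$ denote entrywise multiplication by $\tau_{ij}=(h_i-h_j)/(h_i+h_j)$. This operation exchanges symmetric and antisymmetric matrices and does not increase the Frobenius norm.

The matrix $Z=\tilde H\Sigma$ equals $\frac12(\tilde C+\tilde C^\tau)$. It satisfies $Z+Z^\top=\tilde C$, and $Z\tilde H$ is symmetric. Differentiate these two facts, using $\dd\tilde C=-\Phi\tilde C-\tilde C\Phi^\top$ and $\dd\tilde H=-\Phi\tilde H-\tilde H\Phi^\top$. We find that $\Omega=\dd Z+\Phi Z+Z\Phi^\top$ is antisymmetric and that $(\Omega-2ZF)\tilde H$ is symmetric. Consequently
\[
\Omega_{ij}=2\,\frac{h_j(ZF)_{ij}-h_i(ZF)_{ji}}{h_i+h_j},\qquad \tr(\Omega A)=2\tr\bigl(ZF(A+A^\tau)\bigr).
\]
Since $X=\sym(ZP)$ and $\dd P=-\Phi P$,
\begin{align*}
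\ip{\dd\mu[\Delta]}\Delta&=2\tr(\dd Z\,\Phi)-2\tr(Z\Phi^2)\\
&=-2\tr\bigl(Z(2\Phi^2+\Phi^\top\Phi)\bigr)+2\tr(\Omega A)\\
&=-2\tr\bigl(Z(3F^2+A^2+FA+AF-2FA^\tau)\bigr)\\
&=-\tr\bigl(\tilde C(3F^2+A^2-2FA^\tau)\bigr)+2\tr\bigl(\tilde C^\tau F(A^\tau-A)\bigr).
\end{align*}
The last line uses that $3F^2+A^2$ is symmetric and that $FA+AF=FA-(FA)^\top$.

\textbf{Step 3: The estimate.} The last expression is linear in $\tilde C$, so it suffices to bound it for $\tilde C=yy^\top$ with $\norm y=1$. A $3\times3$ antisymmetric matrix has $\norm A_2^2=\norm A^2/2$. The first term is then
\[
-3\norm{Fy}^2+2\ip{Fy}{A^\tau y}+\norm{Ay}^2\le\tfrac13\norm{A^\tau y}^2+\norm{Ay}^2\le\tfrac56\norm A^2 .
\]
For the second term, $\norm{\tilde C^\tau}_2^2\le\sum_{i<j}y_i^2y_j^2\le\frac13$, and $\norm{A^\tau-A}\le\sqrt2\norm A$ because $A^\tau\perp A$. Using \eqref{eq:FA} and summing over a spectral decomposition of $\tilde C$,
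\[
\ip{\dd\mu[\Delta]}\Delta\le\Bigl(\frac5{96}x^2+\frac{xr}{\sqrt6}\Bigr)\tr\tilde C .
\]
This is strictly below the bound of Step~1, because $r>0$ and
\[
\frac{x^2+r^2}4-\frac5{96}x^2-\frac{xr}{\sqrt6}=\frac{x^2}{32}+\Bigl(\frac x{\sqrt6}-\frac r2\Bigr)^2>0.\qedhere
\]
\end{proof}

\subsection{Existence and Uniqueness}

If $e$ is a unit eigenvector of $G$ with eigenvalue $g$, then
\begin{equation}\label{eq:pos}
e^\top X(G)e=\frac{e^\top\tilde Ce}{2g}>0 .
\end{equation}
Since $B_S$ and $G_S$ share their eigenvectors, every solution of \eqref{eq:fixed} has $B_S\succ0$. Then $(2-\kappa)\delta=3b_1+b_2>0$.

\textbf{Existence.} On the compact convex set $\mathcal D=\{B\succeq0:\tr B=1\}$, put $X=X(\Id+B)$ and $\bar X=X-(\tr X)B$. By Brouwer's theorem, the map sending $B$ to the point of $\mathcal D$ nearest to $B+\bar X$ has a fixed point $B$. This $B$ maximizes $\ip{\bar X}\cdot$ on $\mathcal D$, so its range lies in the top eigenspace of $\bar X$. The top eigenvalue is nonnegative because $\tr\bar X=0$. On unit vectors in $\ker B$ we have $e^\top\bar Xe>0$ by \eqref{eq:pos}. Computing $\tr\bar X=0$ in an eigenbasis of $B$ forces $\ker B=0$ and $\bar X=0$. So $X$ is a positive multiple of $B$, and rescaling gives a solution $S^*$ of \eqref{eq:fixed}.

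\textbf{A Lyapunov function.} Let $\cK_0=\{S:\norm S=1,\ B_S\succeq0\}\subset\cC$ and
\[
E(S)=1-\frac{\ip S{S^*}}{\norm S\norm{S^*}} .
\]
Join $S^*/\norm{S^*}$ to any other point of $\cK_0$ by the shorter great-circle arc $S(\theta)$, at unit speed. The arc stays in $\cK_0$, since the cone $B_S\succeq0$ is convex and contains no line. The function $\ip{\mu(S(\theta))}{S'(\theta)}$ vanishes at $\theta=0$. Its derivative is $\ip{\dd\mu[S']}{S'}-\ip\mu S$, which is negative by \Cref{lem:contract}. As $\nabla E=(\sin\theta)S'(\theta)$, we conclude that
\begin{equation}\label{eq:lyap}
\ip{\nabla E}\mu<0\quad\text{on }\cK_0\setminus\{S^*/\norm{S^*}\}.
\end{equation}

\textbf{Uniqueness.} At any solution, $\mu$ is radial, so $\ip{\nabla E}\mu=0$. By \eqref{eq:lyap} the solution lies on the ray through $S^*$, and homogeneity fixes its scale. This proves Part~1.

\subsection{Almost Sure Convergence}

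By \Cref{cor:two}, $m_t=M_t/\norm{M_t}$ stays in
\[
\cK=\{M:\ \norm M=1,\ s_1+s_2\le\max(\kappa_0,2)\,\delta\},
\]
a compact set of regular matrices. On $\cK$ we have $\tr\Gamma>0$, because $\tr\Gamma\ge\norm{\nabla f}^2$ and $C\succ0$ at critical points. So \Cref{lem:ito}(b) applies. In particular $m_{t+1}-m_t\to0$.

\textbf{Step 1: The gradient vanishes.} By \eqref{eq:ito},
\begin{equation}\label{eq:descent}
f(m_{t+1})-f(m_t)=-\gamma_t\norm{\nabla f(m_t)}^2+O(\gamma_t^2)+e_t(f).
\end{equation}
The critical values of $f$ are those of $\mathcal L$, and they form a compact null set by Sard's theorem. On a closed interval that avoids them, the drift in \eqref{eq:descent} is eventually negative, so $f(m_t)$ crosses the interval upward only finitely often. Hence $f(m_t)$ converges.

Fix $\varepsilon>0$. Summing \eqref{eq:descent} now shows that $\sum\gamma_t=o(1)$ over any late run of consecutive times with $\norm{\nabla f(m_t)}\ge\varepsilon$. Such a run is finite, since $\sum_t\gamma_t=\infty$, and $m_t$ moves by $o(1)$ during it. Thus $\limsup\norm{\nabla f(m_t)}\le\varepsilon$, and so $\nabla f(m_t)\to0$.

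The limit set of $\svdo(M_t)$ is therefore a connected set of critical points. By nondegeneracy, the local minimizers are isolated critical points and finite in number. So the limit set is either one local minimizer or a subset of the compact set of critical points at which $H$ has a negative eigenvalue.

\textbf{Step 2: Saddles are avoided.} Let $\chi:\R\to\R$ be smooth, positive on $(-\infty,0)$ and zero elsewhere. Write $\Lambda=\nabla^2f$. Define $\varphi=\nabla f^\top\chi(\Lambda)\nabla f$ on unit matrices, and extend it by scale invariance. Then $\varphi$ is admissible, and on $\cK$
\begin{align*}
-\ip{\nabla\varphi}{\nabla f}&=-2\,\nabla f^\top\Lambda\chi(\Lambda)\nabla f+O(\norm{\nabla f}^3)\ \ge\ -O(\norm{\nabla f}^3),\\
\tfrac12\tr(\nabla^2\varphi\,\Gamma)&=\tr\bigl(\Lambda^2\chi(\Lambda)\Gamma\bigr)+O(\norm{\nabla f}).
\end{align*}
At a critical matrix, $\Lambda=\mathcal J^\top H\mathcal J$ and $\Gamma=\mathcal J^\top C\mathcal J$, where $\mathcal J:\dd M\mapsto\omega$ is the surjection in \eqref{eq:jac}. If $H$ has a negative eigenvalue, so does $\Lambda$, and a corresponding eigenvector $e$ has $\mathcal Je\ne0$ and $e^\top\Gamma e>0$. The trace above is then positive.

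In the second case of Step~1, compactness therefore gives $a>0$ such that, for large $t$,
\[
\varphi(m_{t+1})-\varphi(m_t)\ge a\gamma_t^2-o\bigl(\gamma_t\norm{\nabla f(m_t)}^2\bigr)+e_t(\varphi).
\]
By \eqref{eq:descent}, $\sum_{k<t}\gamma_k\norm{\nabla f(m_k)}^2=O(1+\sum_{k<t}\gamma_k^2)$. Since $\sum\gamma_k^2=\infty$, we get $\varphi(m_t)\to\infty$, which is impossible on $\cK$. So $\svdo(M_t)$ converges almost surely to a local minimizer.

\textbf{Step 3: The stretch converges.} Fix one of the finitely many minimizers, normalize it to $\Id$, and work on the event that it is the limit. Every limit point of $m_t$ is then symmetric. By \Cref{thm:interlace},
\[
b_1(m_t)\ge b_1(M_0)/\norm{M_t}\longrightarrow0,
\]
so every limit point lies in $\cK_0$. \Cref{lem:drift}(a) and \eqref{eq:lyap} give $M_t/(\eta^2t)^{1/4}\to S^*$. This proves Part~2. \qed

\end{document}
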